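# Loyalty to Bad Technologies under Social Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Two technologies of unknown quality compete in a society whose members learn from their neighbors, and both turn out to be bad. Does anyone ever stop switching between them? We answer this question in the model of Bala and Goyal (myopic agents, two quality levels, Bernoulli payoffs), for every finite connected network with mutual observation.

Everyone learns that both technologies are bad. If the network is complete, everyone also switches forever. If even one link is missing, then with probability 1 some agent becomes permanently loyal to one technology. Switching with non-vanishing frequency is confined to cliques that have no links between them. The time-averaged number of users of each technology converges to a multiple of 1/2, although individual frequencies need not converge.

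Key Words: Social learning, networks, lock-in, localization, arcsine law.

JEL Classification: D83, D85, O33.

## 1 Introduction

An agent who sees a technology fail moves toward its rival. When both technologies are bad, every choice tends to generate evidence against itself, and it is hard to see how anyone could settle down. This paper asks:

- When neither technology is good, who keeps switching, and how does this depend on who observes whom?

Bala and Goyal (1998a) show that the network matters when both technologies are good. They treat two bad technologies as a case in which it does not. Their Proposition 2.2(c) asserts that in every connected society some agent uses both infinitely often. Their argument shows that both technologies are used infinitely often, but not that the same agent uses them.

We find that the network is decisive in this case too. Suppose that the society is finite and connected and that observation is mutual. Under public information nobody settles. *In every other such society, with probability 1, somebody does* (Proposition 2.1). The loyal agent knows that her technology is bad, but she keeps seeing more failures of the other one.

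We also describe the long run of the whole society (Proposition 2.2). Outside a collection of mutually unlinked cliques, each agent uses one technology with limiting frequency 1. Inside each clique, the average number of users converges to a multiple of 1/2. In Bala and Goyal's two-group society there is a range of degrees of integration at which *everyone* stops switching, so the assertion above is false (Proposition 2.3). In other societies an individual's frequency of use never converges, and follows an arcsine law instead (Proposition 2.4).

The agreement results of Bala and Goyal (1998b), Gale and Kariv (2003) and Rosenberg, Solan and Vieille (2009) allow disagreement under indifference, and here all agents are indifferent in the limit. Koh and Li (2026) also study two actions with independent binary values, but their agents arrive in sequence and share a public history.

Technically, our process is a noisy fictitious play with a quadratic potential. The same quadratic form governs specialization in the network games of Bramoullé and Kranton (2007) and Bramoullé, Kranton and D'Amours (2014). The potential method of Monderer and Shapley (1996) and Benaïm, Hofbauer and Sorin (2005) gives convergence to the *set* of equilibria. Sharper conclusions typically use linear instability (Pemantle, 1990; Bervoets, Bravo and Faure, 2020) or generic payoffs (Swenson, Murray and Kar, 2018). Here the drift is discontinuous and the equilibria form continua, so these results do not apply. The closest analogues concern vertex-reinforced random walks. These localize almost surely on the integers (Tarrès, 2004). On general graphs they localize with positive probability around complete multipartite subgraphs, the complements of unions of cliques (Benaïm and Tarrès, 2011). For the learning process we obtain almost sure localization with no genericity assumption.

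## 2 The Model and Results

We use the model of Bala and Goyal (1998a). There is a finite set $N$ of $n$ agents, and there are two actions $x_1,x_2$. A High action succeeds with probability $\pi\in(1/2,1)$, and a Low action with probability $1-\pi$. Agent $i$ regards the two types as independent. At date $t=0,1,\dots$ she assigns probabilities $\mu_{i,t}$ and $\nu_{i,t}$ to $x_1$ and $x_2$ being High. Priors are arbitrary numbers in $(0,1)$.

Each agent chooses the action more likely to be High, breaking ties by any rule that depends on the past. She observes the actions and outcomes of the agents in $N(i)$, a set that includes herself. She updates by Bayes' rule using these trials only.

**Throughout, the true state is $(L,L)$, the society is connected, and observation is mutual:** $j\in N(i)$ implies $i\in N(j)$. A *clique* is a set of agents who all observe one another. The society is *complete* if $N$ is a clique.

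Let $\sigma_i(t)=1$ if $i$ chooses $x_1$ at date $t$, and $-1$ otherwise. Let $\varepsilon_i(t)=1$ if she fails, and $-1$ otherwise. The $\varepsilon_i(t)$ are i.i.d. with mean $\delta=2\pi-1$. Define the *lead* of agent $i$ by

$$X_i(t)=\Big(\delta\log\frac{\pi}{1-\pi}\Big)^{-1}\log\frac{\mu_{i,t}(1-\nu_{i,t})}{\nu_{i,t}(1-\mu_{i,t})}.$$

Put $g_i(z)=-\sum_{j\in N(i)}z_j$ and $w_i(t)=\sigma_i(t)(\varepsilon_i(t)/\delta-1)$. Bayes' rule and myopic choice give

$$X(t+1)=X(t)+g(\sigma(t))+g(w(t)),\qquad \sigma_i(t)X_i(t)=|X_i(t)|. \tag{1}$$

Write $\bar z(a,b)$ for the average of $\sigma(t)$ over $a\le t<b$. It lies in the cube $K=[-1,1]^N$.

**Definition 2.1** *An agent is loyal if she chooses the same action from some date on.*

**Definition 2.2** *A point $z\in K$ is an equilibrium if $z_ig_i(z)=|g_i(z)|$ for all $i$.*

In an equilibrium, an agent whose neighborhood uses one action more than the other chooses only the less used action.

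**Proposition 2.1** *The following hold with probability 1. Every agent's belief $(\mu_{i,t},\nu_{i,t})$ converges to $(0,0)$. If the society is complete, no agent is loyal. If it is not complete, at least one agent is loyal.*

A missing link produces an agent with two neighbors who do not observe each other. Consider these three agents alone. If the outer two use $x_2$ and the middle one uses $x_1$, the middle agent receives bad news about $x_2$ twice as fast as about $x_1$. The outer agents receive bad news about both at equal rates, so nothing systematically upsets the arrangement.

The difficulty is permanence. On a ring of five agents, for example, there is a closed loop of equilibria along which every agent reverses her choice. We must show that the process cannot keep traveling around such a loop.

Mutual observation cannot be dropped. On a directed ring, $X_i$ has nonpositive drift while $i$ chooses $x_1$, so it cannot tend to $+\infty$. By symmetry and fact (A.1) of the Appendix, nobody is loyal there.

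**Proposition 2.2** *With probability 1 there is a random, possibly empty, collection of disjoint cliques, with no link between any two of them, such that:*

*(a) Each agent outside these cliques chooses one action with limiting frequency 1.*

*(b) In each of these cliques $C$, every member switches infinitely often. The time-averaged number of members choosing $x_1$ converges to one of $\frac12,1,\frac32,\dots,|C|-\frac12$.*

*(c) Every limit point $z$ of $\bar z(0,t)$ is an equilibrium, and every agent with $g_i(z)\ne0$ is loyal. If the society is not complete, then $g(z)\ne0$.*

Market shares therefore converge to multiples of $1/(2n)$. The members of a clique share the job of keeping their common neighborhood balanced. Which member does it at a given date depends on the luck of their loyal neighbors.

Now consider Bala and Goyal's two-group society. Each group is a clique of $k+1$ agents, of whom $\eta$ are *boundary* agents and the rest are *interior* agents. The boundary agents of the two groups all observe one another, and there are no other links. The case $\eta=k+1$ is the complete society.

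**Proposition 2.3** *Let $1\le\eta\le k$. With probability 1, the boundary agents of one group are loyal to $x_1$ and those of the other group are loyal to $x_2$. If $\eta\le(k+1)/2$, no interior agent is loyal. If $\eta>(k+1)/2$, every interior agent is loyal to the action that the boundary agents of her own group avoid.*

The effect of integration is thus not monotone. For $k\ge2$, the number of loyal agents is $2\eta$ up to the threshold, then jumps to the whole population, and falls to zero at full integration.

Our last result shows that the totals in Proposition 2.2(b) cannot be replaced by individual frequencies. Take a group $G_1$ of five agents and a group $G_2$ of three, with all links across the groups and none within. Add two linked agents $j$ and $k$. Link $j$ to one member of $G_1$, and $k$ to another.

**Proposition 2.4** *In this society, with probability 1, $G_1$ is loyal to one action and $G_2$ to the other, and the time-averaged number of users of the action of $G_1$ converges to $11/2$. The fraction $f_t$ of the first $t$ periods in which $j$ uses that action satisfies*

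$$\mathrm P(2f_t\le x)\to\tfrac2\pi\arcsin\sqrt x,\qquad 0\le x\le1,$$

*where $\pi$ denotes the circle constant in this formula only. Almost surely $f_t$ has no limit.*

## 3 Conclusion

With two bad technologies and mutual observation, public information is the only connected structure in which everybody keeps switching. Every other structure produces loyalty, even though all agents learn the truth. We have not computed the probabilities of the possible long-run patterns. Nor have we determined in general which of the agents in Proposition 2.2(a) stop switching altogether.

## 4 Appendix

The proof has three parts. Lemmas A.1–A.4 control a potential on all time scales. Lemmas A.5 and A.6 show that large leads are lost slowly and renewed quickly, which yields loyalty. Lemma A.7 is then used to identify the cliques.

### Preliminaries

We write $|\cdot|$ for the $\ell^1$ norm, $e_i$ for the unit vectors, and $C,c$ for positive constants that may change from line to line. Let $D\ge1$ bound $|X(t+1)-X(t)|$. Let $\mathcal F_t$ be the history before the outcomes of period $t$. Put

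$$W(t)=\sum_{s<t}w(s),\qquad \omega(a,b)=1+\max_{a\le s\le s'\le b}|W(s')-W(s)|.$$

We use three standard tools.

- **(T1)** Let $E_t$ be events, which may depend on the entire future, and let $p>0$. Almost surely, if $\mathrm P(E_t\mid\mathcal F_t)\ge p$ infinitely often, then infinitely many $E_t$ occur. This is Lévy's zero–one law applied to the events $\bigcup_{s\ge m}E_s$.
- **(T2)** $W$ is a martingale with bounded increments of conditional covariance $(\delta^{-2}-1)I$, so the maximal inequalities of Doob and Azuma apply. Restarted at any date and rescaled, it converges to a nondegenerate Brownian motion, uniformly over the past (Ethier and Kurtz, 1986, Theorem 7.1.4).
- **(T3)** A finite system of continuous equations on $K$ that is solvable with arbitrarily small errors is solvable. If the system is linear, the distance from a point of $K$ to the solution set is at most a constant times its error (Hoffman, 1952).

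Any prescribed values of the products $\sigma_i\varepsilon_i$ over the next $\ell$ periods have conditional probability at least $(1-\pi)^{n\ell}$. A bounded lead can therefore be pushed to either sign. By (T1), almost surely,

$$i\text{ is loyal}\iff |X_i(t)|\to\infty. \tag{A.1}$$

For $x\in\mathbb R^N$ and $z\in K$ define

$$Q(x)=\tfrac12\,x\cdot g(x),\qquad R(x,z)=|x|-x\cdot z\ge0,\qquad \varphi(t)=|X(t)|.$$

Mutual observation gives $y\cdot g(z)=z\cdot g(y)$, so $Q(z)-Q(y)=\frac12(g(z)+g(y))\cdot(z-y)$.

A *face* of $K$ is obtained by fixing some coordinates at $\pm1$ and leaving the others free. The *leaders* of $z$ are the agents with $g_i(z)\ne0$. Call $z$ *critical* if $|z_i|=1$ for all its leaders. By the last identity, $Q$ takes finitely many values at critical points. If all leaders of $z$ choose $z_i$ at date $t$, then $g(z)\cdot\sigma(t)=2Q(z)$.

From (1),

$$X(b)\cdot z=X(a)\cdot z+\sum_{a\le t<b}g(z)\cdot\sigma(t)+g(z)\cdot(W(b)-W(a)). \tag{A.2}$$

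Subtracting two such identities shows that if $g(z)\cdot\sigma(t)\ge g(y)\cdot\sigma(t)$ for $a\le t<b$, then

$$(g(y)-g(z))\cdot(W(b)-W(a))\ge-R(X(a),z)-R(X(b),y). \tag{A.3}$$

### The potential

For $\tau=b-a>0$ and $\bar z=\bar z(a,b)$, put

$$U(a,b)=Q(\bar z)-R(X(a),\bar z)/\tau,\qquad V(a,b)=Q(\bar z)+R(X(b),\bar z)/\tau.$$

**Lemma A.1** *$U$ and $V$ are bounded, and $U\le V$. Let $\bar\varphi$ be the average of $\varphi$ over $[a,b)$. With $U,V,\omega$ evaluated at $(a,b)$,*

$$\tau U=\bar\varphi-\varphi(a)+O(\omega),\qquad \tau V=\varphi(b)-\bar\varphi+O(\omega), \tag{A.4}$$

$$U(a,b+1)-U=\frac{V-U}\tau+O\Big(\frac\omega{\tau^2}\Big),\qquad V(a-1,b)-V=-\frac{V-U}\tau+O\Big(\frac\omega{\tau^2}\Big). \tag{A.5}$$

*Proof.* A lead exceeding $D\tau$ in size keeps its sign on $[a,b]$ and contributes nothing to $R$. This gives boundedness. With $Y=\tau\bar z$ we have $X(b)=X(a)+g(Y)+O(\omega)$ and

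$$\tau^2U=Q(Y)+X(a)\cdot Y-\tau\varphi(a),\qquad \tau^2V=Q(Y)-X(b)\cdot Y+\tau\varphi(b).$$

Recall that $\sigma(t)\cdot X(t)=\varphi(t)$. Replacing $b$ by $b+1$ in the first expression, or $a$ by $a-1$ in the second, therefore adds $\varphi(b)-\varphi(a)+O(\omega)$. Summing these increments gives (A.4). Hence the increment equals $\tau(U+V)+O(\omega)$, which gives (A.5). □

Almost surely $\omega(0,t)=O(t^{0.6})$. By (A.5), $U(0,t)$ then converges, and $V(0,t)-U(0,t)\to0$ along a subsequence. Since $X(t)/t=g(\bar z(0,t))+o(1)$, the limit points of $\bar z(0,t)$ along that subsequence are equilibria. So $Q(\bar z(0,t))$ converges to a nonnegative critical value.

**Fix one such value $u$, and work on the event $\Omega_u$ that it is the limit.** Probabilities are never conditioned on $\Omega_u$. On $\Omega_u$ we have $U(a,b)\to u$ as $b\to\infty$ for every $a$, so

$$U(a,b)\le u+C\sum_{\tau\ge b-a}\omega(a,a+\tau)/\tau^2. \tag{A.6}$$

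**Lemma A.2** *There are deterministic constants $\epsilon_0,C$ with the following property. Let $m\ge2$ be an integer and let $B\ge1$. Suppose that for all $\tau\ge m^{1/4}$ we have $U(s,s+\tau)\ge u-\epsilon_0$ and*

$$\omega(s,s+\tau)\le B\sqrt m\,\max\{(\tau/m)^{0.4},(\tau/m)^{0.6}\}. \tag{A.7}$$

*Then for some $\tau\in[m,2m]$, the average $\bar z=\bar z(s,s+\tau)$ satisfies*

$$R(X(s),\bar z)+R(X(s+\tau),\bar z)\le CB\sqrt m.$$

*Proof.* We first prove an inequality of Łojasiewicz type. For $x\in\mathbb R^N$ and $z\in K$, put $r_0=R(x,z)$, $r_1=R(x+g(z),z)$ and $d=u-Q(z)+r_0$. We claim that for some $\epsilon_0>0$,

$$d\le\epsilon_0\quad\text{implies}\quad d\le\tfrac32(r_0+r_1).$$

Otherwise there is a sequence with $\frac32(r_0+r_1)<d\to0$ and $z\to z^*$. Then $Q(z^*)=u$, and

$$u-Q(z)=\tfrac12\sum_i(g_i(z^*)+g_i(z))(z_i^*-z_i).$$

If $|z_i^*|<1$, then $|g_i(z)|\le C(r_0+r_1)$ and $g_i(z^*)=0$. The $i$-th term is then $o(r_0+r_1)$.

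If $z_i^*=1$, then for all real $v$ we have $v(1-z_i)\le|v|-vz_i$ and $-v(1-z_i)\le o(1)(|v|-vz_i)$. Take $v=x_i+g_i(z)$ in the first inequality and $v=x_i$ in the second. This gives $g_i(z)(1-z_i)\le r_1^i+o(r_0)$, where $r_1^i$ is the $i$-th term of $r_1$. Also $g_i(z^*)\le(1+o(1))\max\{g_i(z),0\}$. The case $z_i^*=-1$ is symmetric. Summing, $u-Q(z)\le r_1+o(r_0+r_1)$, a contradiction.

Apply the claim with $x=X(s)/\tau$ and $z=\bar z(s,s+\tau)$, and put $d(\tau)=u-U(s,s+\tau)$. Since $r_0+r_1=V-U+O(\omega/\tau)$, (A.5) gives

$$d(\tau+1)\le\Big(1-\frac2{3\tau}\Big)d(\tau)+\frac{C\omega(s,s+\tau)}{\tau^2}\qquad(\tau\ge m^{1/4}).$$

Iterating,

$$d(m)\le C(m^{-3/4})^{2/3}+CB\sqrt m\sum_{\tau\le m}(\tau/m)^{2/3+0.4}\tau^{-2}\le CBm^{-1/2}.$$

By (A.6), $d(2m)\ge-CBm^{-1/2}$. Summing (A.5) over $m\le\tau<2m$ now shows that $V-U\le CBm^{-1/2}$ for one such $\tau$. □

We shall consider *sequences* of pairs $(a,h)$ on a fixed sample path, in which the date $a$ and the scale $h$ both tend to infinity. The index is suppressed, and "eventually" and $o(1)$ refer to the sequence. A sequence is *calm* if, for some constant $B$,

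$$\omega(s,s')\le B\sqrt{s'-s}\,\log(h+s'-a)\quad\text{for all }s'>s\ge a. \tag{A.8}$$

By Azuma's inequality, (A.8) with $B=1$ has probability tending to 1 as $h\to\infty$, uniformly given $\mathcal F_a$.

A calm sequence is *regular* if, for each $\theta>0$, we have $U(s,s+\tau)\ge u-o(1)$ uniformly over $s\ge a$ and $\tau\ge(h+s-a)^\theta$. If $(a,h)$ is regular, then so is $(a',h')$ whenever $a'\ge a$ and $h'\ge(h+a'-a)^{1/3}$. We use this without comment.

**Lemma A.3** *Let $z$ be critical and let $(a,h)$ be calm. Suppose that $R(X(a),z)\le\sqrt h$, and that $z_iX_i(a)\ge h^{3/4}$ for all leaders of $z$. Then $Q(z)\le u$. If $Q(z)=u$, then $(a^+,h)$ is regular, where $a^+=a+\lfloor h^{2/3}\rfloor$.*

*Proof.* No leader can switch before $a^+$. Since $\varphi(s)\ge X(s)\cdot z$, (A.2) and (A.4) give $U(a,a^+)\ge Q(z)-o(1)$. By (A.6), $Q(z)\le u$.

Let $Q(z)=u$. By (A.5), $V(a,b)\ge U(a,b)\ge u-o(1)$ uniformly in $b\ge a^+$. Fix a small $\theta$, take $s\ge a^+$, and put $r=\lfloor(h+s-a)^{\theta/3}\rfloor$. The second half of (A.5) gives $V(b-r,b)\ge u-o(1)$ for $s\le b\le s+r^2$.

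Fix $\epsilon>0$ and put $f(b)=\varphi(b)-2(u-\epsilon)b$. By (A.4), eventually each $f(b)$ in this range is at least the average of the preceding $r$ values. By induction, $f(b)\ge f(s)-Cr$. Then (A.4) gives $U(s,s+r^2)\ge u-\epsilon-o(1)$, and (A.5) extends this to all $\tau\ge r^2$. All errors are uniform in $s$. □

**Lemma A.4** *Let $(a,h)$ be regular, fix $\kappa\in(0,1/10)$, and put $m=\lceil h^{1-\kappa/2}\rceil$. Let $s\in[a,a+h^2]$ and $A\subset N$. Suppose that on $[s,s+m]$ we have $|X_i|\ge h^{1-\kappa}$ for $i\in A$ and $|X_i|\le2h^{1-\kappa}$ for $i\notin A$.*

*Then eventually $\bar z(s,s+m)$ is within $h^{-\kappa/9}$ of a nonempty polytope from a fixed finite family. Every point $y$ of this polytope has all its leaders in $A$, agrees with $\sigma(s)$ on $A$, and satisfies $Q(y)=u$ and $R(X(s),y)\le\sqrt h$.*

*Proof.* Put $\bar z=\bar z(s,s+m)$ and $\rho=h^{1/2-\kappa/8}$. Lemma A.2 applies with $B=C\log h$. Since $\tau R(X(s),\bar z(s,s+\tau))$ is nondecreasing in $\tau$, it gives $R(X(s),\bar z)\le C\sqrt m\log h$.

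Consider the polytope of points $y\in K$ with $g_i(y)=0$ for $i\notin A$, and with $y_i=\sigma_i(s)$ whenever $|X_i(s)|\ge\rho$. By (1), $\bar z$ violates the first constraints by $O(h^{-\kappa/2})$. It violates the others by at most $R(X(s),\bar z)/\rho=O(h^{-\kappa/8}\log h)$. So (T3) gives nonemptiness and the distance bound.

All points of the polytope are critical, have the same value of $Q$, and satisfy $R(X(s),y)\le2n\rho$. Regularity and (A.6) give $Q(\bar z)\to u$. There are finitely many critical values, so eventually the common value is $u$. □

### Loss and renewal of leads

Put $c_{n+1}=1/10$ and $c_k=c_{k+1}/40$.

**Lemma A.5** *Almost surely on $\Omega_u$, the following holds eventually along every regular sequence $(a,h)$, for $k=1,\dots,n+1$. Suppose that $a\le s\le b\le a+h^{1+c_k}$, and that $k-1$ agents have $|X_j|\ge h$ throughout $[a,b]$. Then every other agent with $|X_i(s)|\ge2h$ has $|X_i|\ge h$ throughout $[s,b]$.*

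*Proof.* The case $k=n+1$ is vacuous. Assume the statement for $k+1$, and suppose it fails for $k$ along some regular sequence. Put $\kappa=c_{k+1}/4$ and $h'=h^{1-\kappa}$. Then $c_k=\kappa/10$, and eventually $(h'/3)^{1+c_{k+1}}\ge h^{1+c_k}$.

*Step 1: a rapid loss reveals a critical point that is not an equilibrium.* After shrinking $[a,b]$, we have a set $J$ of $k$ agents with $|X_j|\ge h$ on $[a,b]$. For one of them, $|X_i|$ stays in $[h,3h]$ and falls by at least $h/2$.

Let $A(s)$ be the set of agents for whom $|X_j|$ has reached $2h'$ during $[a,s]$. By the induction hypothesis they keep $|X_j|\ge h'$ until $b$. Divide $[a,b]$ into blocks of length $m=\lceil h^{1-\kappa/2}\rceil$. The remainder, and the at most $n$ blocks in which $A$ changes, account for $o(h)$ of the fall. So in some block $[s,s+m]$ with constant $A$, $|X_i|$ falls at an average rate of at least $h^{-\kappa/10}/4$.

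This rate dominates both $h^{-\kappa/9}$ and $\omega(s,s+m)/m$. The polytope of Lemma A.4 thus has a point, and hence a vertex $z$, with $z_ig_i(z)<0$. This $z$ is critical, belongs to a fixed finite set, and has $Q(z)=u$. Moreover

$$\begin{gathered}R(X(s),z)\le\sqrt h,\qquad z_jX_j(s)\ge h'\ \text{ for all leaders } j \text{ of } z,\\ |X_j(s)|\ge h\ \text{ for } j\in J,\qquad h\le z_iX_i(s)\le3h.\end{gathered}\tag{A.9}$$

We fix $z,J,i$ and show that, almost surely on $\Omega_u$, no sequence $(s,h)$ satisfies (A.9).

*Step 2: a test by the noise.* Let $B,\Lambda_0,\Lambda$ be large deterministic constants, chosen in that order. Redefine $b=s+\lfloor h/(2D)\rfloor$ and $m=\lceil\Lambda_0h\rceil$. Let $E(s,h)$ be the event that:

- (A.8) holds for $(s,h)$ with constant 1;
- $|W(b)-W(s)+\Lambda\sqrt h\,z_ie_i|\le\sqrt h$;
- (A.7) holds from date $b$, with these $m$ and $B$.

By Doob's inequality on dyadic scales, the third condition has probability at least $1/2$ given $\mathcal F_b$ when $B$ is large. By (T2), $\mathrm P(E(s,h)\mid\mathcal F_s)$ is then bounded below for large $h$.

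For each large integer $H$, apply (T1) using at each date the least $h\ge H$ that satisfies (A.9), if there is one. Then diagonalize over $H$. Almost surely, if some sequence satisfies (A.9), then some sequence satisfies both (A.9) and $E(s,h)$.

Along such a sequence $(s^+,h)$ is regular, by Lemma A.3. The agents in $J$ keep $|X_j|\ge h/2$ until $b$. The induction hypothesis, applied to $(s^+,h'/3)$, shows that no leader of $z$ switches in $[s,b]$. Thus $g(z)\cdot\sigma(t)=2u$ there.

*Step 3: comparison.* Lemma A.2 at date $b$ gives an average $\bar z=\bar z(b,b+\tau)$ with both $R$-terms at most $CB\sqrt m$. As before, $Q(\bar z)\to u$. Consider the following system for $y\in K$:

$$Q(y)=u;\qquad y_j=\sigma_j(b)\ \text{ if }|X_j(b)|\ge\Lambda_0\sqrt m;\qquad y_jg_j(y)=|g_j(y)|\ \text{ if }|X_j(b)|\le4h.$$

The point $\bar z$ satisfies it with error $O(B/\Lambda_0)+o(1)$. For the last equations this follows from $X(b+\tau)=X(b)+\tau g(\bar z)+O(B\sqrt m)$. There are finitely many such systems, so by (T3) an exact solution $y$ exists once $\Lambda_0$ is large. It satisfies $R(X(b),y)\le2n\Lambda_0\sqrt m$.

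An agent with $|X_j(b)|>4h$ has chosen $y_j$ throughout $[s,b]$. Every other agent has $g_j(y)\sigma_j(t)\le|g_j(y)|=g_j(y)y_j$. So $g(y)\cdot\sigma(t)\le2u$ on $[s,b]$, and (A.3) yields

$$\Lambda\,\big(z_ig_i(y)-z_ig_i(z)\big)\le C',$$

with $C'$ independent of $\Lambda$. But $h/2\le z_iX_i(b)\le4h$, so $y_i=z_i$ and $z_ig_i(y)\ge0$. Since $z_ig_i(z)<0$, this is a contradiction for large $\Lambda$. □

Every sequence of dates tending to infinity has a subsequence along which each $X_i$ is bounded, tends to $+\infty$, or tends to $-\infty$. Such a subsequence *defines* a face: the bounded coordinates are free, and the others are fixed at their signs. Call these faces *recurrent*. Let $Z$ be the set of points of recurrent faces at which $Q=u$.

**Lemma A.6** *Almost surely on $\Omega_u$, we have $Q\le u$ on every recurrent face. Every $z\in Z$ is an equilibrium, and each of its leaders $i$ is loyal to $z_i$.*

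*Proof.* Let $z$ maximize $Q$ on a face $\Phi$. Then $z$ is critical, and $z_ig_i(z)=|g_i(z)|$ on the free coordinates. The conclusions depend only on $\Phi$ and on the signs of the $g_i(z)$ and $z_ig_i(z)$. So it suffices to treat finitely many pairs $(\Phi,z)$. Fix one.

*Step 1: choice of the noise.* Let $\gamma\in(0,1]$ be a lower bound for the nonzero $|g_i(z)|$. Put $\zeta=\gamma/(8nD)$, $\kappa=c_1/4$, and $\lambda_r=h^{(1+\kappa)^r}$ for $r\ge0$. Given $\lambda=\lambda_r$, put $\beta_j=\lambda^{1+j\kappa/(n+1)}$.

Call $(a,h)$ *rich* if, for every $r$, every $j\in\{0,\dots,n\}$, every agent $i$ and each sign, there is an integer $\ell\in[\sqrt{\beta_j\beta_{j+1}},\beta_{j+1}]$ such that

$$|W(s)-W(a)\mp\sqrt\ell\,e_i|\le\zeta\sqrt\ell\qquad\text{for } a+\zeta\ell\le s\le a+\ell. \tag{A.10}$$

To estimate the probability of this, try successive values of $\ell$ with ratio about $\log^3\lambda$. Under (A.8), the noise up to the preceding value is $o(\sqrt\ell)$. By (T2), the later increments satisfy (A.10) with tolerance $\zeta/2$ with conditional probability bounded below. Hence the probability that (A.8) holds and all trials fail is at most $\exp(-c\log\lambda/\log\log\lambda)$. The sum of these bounds over $r$ tends to 0 as $h\to\infty$.

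Suppose $\Phi$ is recurrent. For each large integer $h$, there are infinitely many dates $t$ at which the free leads are at most $h^{1/4}$ in size, while the fixed leads have the right signs and exceed $h^3$ in size. Prescribe the next $h^2$ periods so that $\sum\sigma_i\varepsilon_i=h^2z_i+O(1)$ for all $i$. At $a=t+h^2$ we then have $X(a)=X(t)+h^2g(z)/\delta+O(1)$. So $R(X(a),z)\le\sqrt h$, and $z_iX_i(a)\ge h$ for all leaders.

By (T1) and diagonalization, there is a calm and rich sequence $(a,h)$ with these properties. Lemma A.3 gives $Q(z)\le u$. From now on let $Q(z)=u$, so that $(a^+,h)$ is regular.

*Step 2: renewal.* Let $I=\{i:z_ig_i(z)>0\}$. Let $H(r)$ be the statement that each $i\in I$ reaches $z_iX_i\ge2\lambda_r^{1-\kappa}$ at some date in $[a^+,a+\lambda_r]$, without having switched since $a$. Eventually $H(0)$ holds.

Consider any subsequence, and any $r$ depending on the term, such that $H(r)$ holds. Put $\lambda=\lambda_r$. Let $A(s)$ be the set of agents for whom $|X_i|$ has reached $2\lambda^{1-\kappa}$ during $[a^+,s]$. By Lemma A.5 with $k=1$, they keep $|X_i|\ge\lambda^{1-\kappa}$ until $a+\lambda_{r+1}$. In particular no agent of $I$ switches, so

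$$g(z)\cdot\sigma(t)\ge2u\qquad\text{for }a\le t\le a+\lambda_{r+1}.$$

Choose $j$ such that $A$ is constant on $[a+\beta_j,a+\beta_{j+1}]$. By (A.2),

$$R(X(s),z)\le\varphi(s)-\varphi(a)-2u(s-a)+\sqrt h+C\omega(a,s).$$

Average this over $[a,a+2\beta_j)$ and use (A.4) and (A.6). Since $R\ge0$, some $s_0\in[a+\beta_j,a+2\beta_j]$ satisfies

$$R(X(s_0),z)\le C\sqrt{\beta_j}\log\lambda. \tag{A.11}$$

Let $i$ be any leader of $z$, let $\varsigma$ be the sign of $g_i(z)$, and take $\ell$ as in (A.10) for the direction $\varsigma e_i$. Divide $[a+\zeta\ell,a+\ell]$ into blocks $[s,s+m]$ with $m=\lceil\lambda^{1-\kappa/2}\rceil$.

For each block, Lemma A.4 at scale $\lambda$ gives a point $y$ within $o(1)$ of the block average. It has $R(X(s),y)\le\sqrt\lambda$, and $g(y)\cdot\sigma(t)=2u$ on $[s_0,s]$. Apply (A.3) on $[s_0,s]$. Its right side and $|W(s_0)-W(a)|$ are both $o(\sqrt\ell)$, so

$$\varsigma g_i(y)\ge|g_i(z)|-2n\zeta-o(1)\ge\tfrac34\gamma-o(1).$$

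Summing over the blocks, eventually

$$\varsigma X_i\text{ rises by at least }\gamma\ell/2\text{ over }[a+\zeta\ell,a+\ell]. \tag{A.12}$$

Since $\ell\ge\lambda$ and $\lambda_{r+1}^{1-\kappa}=\lambda^{1-\kappa^2}$, this proves $H(r+1)$ eventually.

*Step 3: conclusion.* If infinitely many terms had a first $r$ at which $H(r+1)$ fails, Step 2 would give a contradiction. So for every late term, $H(r)$ holds for all $r$, and the agents of $I$ are loyal.

Finally, suppose that $z_ig_i(z)<0$ for some $i$. For each late term choose $r$ with $\lambda_r\ge|X(a)|$, and apply Step 2. By (A.12), $i\in A$. By (A.11), her lead at $s_0$ has sign $z_i=-\varsigma$, and it keeps this sign until $a+\ell$. At the start of the interval in (A.12), its size is at most $\lambda+D(\zeta\ell+1)<\gamma\ell/2$. This contradicts (A.12). So $z$ is an equilibrium, and $I$ contains all its leaders. □

**Lemma A.7** *Fix $P\subset N$, signs $(s_i)_{i\in P}$, and a polyhedral cone $\mathcal N\subset\mathbb R^P$ of codimension $d\le2$. For $i\in P$ put $S_i(t)=s_i\sum_{t'<t}(\varepsilon_i(t')/\delta-1)$.*

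*Almost surely on $\Omega_u$, if each $i\in P$ is loyal to $s_i$, then there is a sequence of dates along which $\operatorname{dist}(S(t),\mathcal N)$ is bounded and which defines a face meeting $Z$. In particular, taking $P=\emptyset$, the set $Z$ is nonempty.*

*Proof.* Define $\tilde\omega$ like $\omega$, with $S_i$ in place of $W_i$ for $i\in P$. Call $t$ *quiet* if $\tilde\omega(t-\tau,t)\le B\tau^{0.6}$ for $1\le\tau\le t$. Let $E_t$ be the event that $\operatorname{dist}(S(t),\mathcal N)\le2n/\delta$.

The coordinates of $S(t)$ are independent rescaled binomials. The de Moivre–Laplace theorem gives $\mathrm P(E_t)\ge ct^{-d/2}$ for large $t$. Conditioning on all but $d$ suitable coordinates gives $\mathrm P(E_t)\le Ct^{-d/2}$, uniformly over translates of $\mathcal N$.

By Azuma's inequality, quietness fails at lag $\tau$ with probability at most $q_\tau=C\exp(-cB^2\tau^{0.2})$. For the coordinates outside $P$, this bound also holds given all outcomes of the agents in $P$. For the coordinates in $P$, the failure is independent of $S(t-\tau)$. Hence, for $\tau\le t/2$, failure together with $E_t$ has probability at most $Cq_\tau t^{-d/2}$. The larger lags contribute $o(t^{-1})$ in total.

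For large $B$, the event that $E_t$ holds and $t$ is quiet therefore has probability at least $ct^{-d/2}$. These probabilities have a divergent sum, and $\mathrm P(E_t\cap E_{t'})\le Ct^{-d/2}(t'-t)^{-d/2}$ for $t<t'$. By the second moment method, infinitely many of these events occur with probability at least some $c>0$. The same constant works given any finite history. By Lévy's zero–one law the probability is 1.

Pass to a subsequence of these dates that defines a face $\Phi$. Under the loyalty hypothesis $\omega-\tilde\omega$ is bounded. For fixed $\tau$, (A.5) then gives

$$V(t-\tau,t)\ge V(0,t)-C\tau^{-0.4}\ge u-o(1)-C\tau^{-0.4}.$$

Eventually $\bar z(t-\tau,t)\in\Phi$, and $R(X(t),\cdot)$ is bounded on $\Phi$ along the subsequence. Letting $\tau\to\infty$ gives $\max_\Phi Q\ge u$. By Lemma A.6, $\Phi$ meets $Z$. □

### Proofs of the propositions

**Proof of Proposition 2.1:** If an agent observes an action infinitely often, her belief that it is High tends to 0, by the law of large numbers. If she observed the other action only finitely often, her belief about it would stay positive. She would then choose it forever, a contradiction. So both beliefs tend to 0.

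In the complete society all leads differ by constants. A recurrent face is therefore either $K$ or one of the points $\pm(1,\dots,1)$, which are not equilibria. Since $Z\ne\emptyset$, the face $K$ is recurrent. By (A.1) nobody is loyal.

For an incomplete society we show that $u>0$. Every $z\in Z$ then has a leader, who is loyal by Lemma A.6.

Some agent has two unlinked neighbors. The vector equal to $1$ at that agent, $-1$ at these neighbors and $0$ elsewhere has $Q=1/2$. So if $K$ is recurrent, then $u\ge1/2$.

Otherwise $\varphi(t)\to\infty$. Put $\psi=1+\varphi$, $\Psi(t)=\sum_{s\le t}\psi(s)$ and $Y(t)=\sum_{s<t}(\sigma(s)+w(s))$. Then $X(t)=X(0)+g(Y(t))$, and

$$Q(Y(t+1))=\Psi(t)+\sum_{s\le t}g(Y(s))\cdot w(s)+O(t).$$

Bounded increments give $\psi^2\le C\Psi$, so $\sum\psi^2/\Psi^2\le C\sum\psi/\Psi^{3/2}\le C$. By martingale convergence and Kronecker's lemma, the middle term is $o(\Psi(t))$. Hence

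$$(1+o(1))\Psi(t-1)=Q(Y(t))\le(\tfrac12+o(1))\,t\,\psi(t).$$

It follows that $\Psi(t)/\Psi(t-1)\ge1+(2-o(1))/t$, and so $Q(Y(t))\ge t^{2-o(1)}$. But (A.6) gives $Q(Y(t))\le ut^2+O(t^{1.6})$. Thus $u>0$. □

**Proof of Proposition 2.2:** Let $P$ be the set of all leaders of points of $Z$. Each $i\in P$ is loyal to some $s_i$. Put $T=N\setminus P$ and

$$F=\{z\in K:\ z_i=s_i\text{ for }i\in P,\ \ g_j(z)=0\text{ for }j\in T\}.$$

By (A.1), $Z\subset F$, and hence $Q=u$ on $F$. Let $S$ be as in Lemma A.7. By (A.2), uniformly on $F$,

$$X(t)\cdot z=2ut+g(z)\cdot S(t)+O(1). \tag{A.13}$$

Regard $g(F)$ as a polytope in $\mathbb R^P$. There are finitely many possibilities for it, so Lemma A.7 applies to its normal cones of codimension at most 2. For $\xi\in\mathbb R^P$, let $F(\xi)$ be the set of maximizers of $g(z)\cdot\xi$ on $F$. Call $\xi$ *simple* if $g(F(\xi))$ has dimension at most 2.

Divide $T$ into *classes* of agents having the same set $N(j)\cap T$. Each class is a clique, and two classes are either fully linked or unlinked. Say that $j$ is *mixed* at $y$ if $|y_j|<1$.

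*Step 1: if $\xi$ is simple, then $F(\xi)$ lies in a recurrent face, and linked agents who are mixed at a point of $F(\xi)$ belong to the same class.*

Apply Lemma A.7 to the normal cone of $g(F(\xi))$. It gives dates defining a face $\Phi$, and a point $z\in\Phi\cap Z$. Along these dates $R(X(t),z)$ is bounded. By (A.13), so is $R(X(t),y)$ for each $y\in F(\xi)$. Thus $y\in\Phi$.

Let $j,k$ be linked and mixed at $y$. For small $\epsilon$, the point $y+\epsilon(e_j-e_k)$ lies in $\Phi$ and has $Q=u$. It therefore lies in $Z\subset F$. So $g(e_j-e_k)$ vanishes on $T$, which means that $j$ and $k$ are in the same class.

*Step 2: class totals.* Let $y,y'$ lie in the preimage in $F$ of one vertex or edge of $g(F)$. The agents with $y_j\ne y_j'$ are mixed at the midpoint. For each of them, Step 1 shows that $0=g_j(y'-y)$ is the sum of $y-y'$ over her class. So $y$ and $y'$ have the same class totals.

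The edge graph of a polytope is connected. Each class $C$ therefore has one total $h_C$ on the preimages of all vertices. This total is an integer. Indeed, at such a point either no member of $C$ is mixed, or a mixed member has $g_j=0$ and no mixed neighbor outside $C$.

Let $F'$ be the set of $z\in K$ with $z_i=s_i$ on $P$ and with class totals $h_C$. Then $F'\subset F$ and $g(F')=g(F)$. The preimages of the vertices lie in $Z$, so $s_ig_i\ge0$ on $F'$ for $i\in P$. Thus $F'$ consists of equilibria.

Call a class *active* if $|h_C|<|C|$. The active classes are the cliques of the proposition.

*Step 3: convergence to $F'$.* Let $G$ be the set of dates at which $|(v-v')\cdot S(t)|\ge t^{1/4}$ for all distinct vertices $v,v'$ of $g(F)$. For each possible $F$ we have $\mathrm P(t\notin G)=O(t^{-1/4})$. So $\sum_{t\notin G}1/t<\infty$ almost surely, and $G$ has density 1.

Let $K'$ be the union of the faces defined by sequences in $G$. On $K'$ we have $Q\le u$. If equality holds at $z$, then $R(X(t),z)$ is bounded along a sequence in $G$. By (A.13), $g(z)$ is then a vertex, so $z\in F'$. By compactness, for each $\epsilon>0$ there is $\gamma_\epsilon>0$ such that $Q\le u-\gamma_\epsilon$ at points of $K'$ farther than $\epsilon$ from $F'$.

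Fix $m$. For all large $t\in G$ we have $\bar z(t,t+m)\in K'$. We also have $\varphi(t)\ge X(t)\cdot\bar z(0,t)=2ut+o(t)$. The long-run average of $\omega(t,t+m)$ is at most $C\sqrt m$, by Doob's inequality and the martingale strong law. Averaging (A.4) over $t$ thus shows that the lower long-run average of $U(t,t+m)$ is at least $u-Cm^{-1/2}$. Since $U\le Q(\bar z)$,

$$\{t:\operatorname{dist}(\bar z(t,t+m),F')>\epsilon\}\ \text{ has upper density at most }\ C/(\gamma_\epsilon\sqrt m). \tag{A.14}$$

Now $F'$ is convex, and $\bar z(0,t)$ is the average of these block averages up to $O(m/t)$. Hence $\operatorname{dist}(\bar z(0,t),F')\to0$. This proves (a) and the limits in (b), which equal $(|C|+h_C)/2$. It also proves (c), since $u>0$ in an incomplete society.

*Step 4: members of active classes switch infinitely often.* Extend $\xi$ by zero to $T$ and put $v=g(\xi)$. Maximizing $g(z)\cdot\xi=z\cdot v$ on $F'$ is a separate problem for each class.

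Let $j$ belong to an active class $C$. Take $\xi_i=1$ on $N(j)\cap P$ and $\xi_i=-1$ on the rest of $P$. Perturb $\xi$ slightly so that it selects a vertex of $g(F)$. Then $v_j\le v_k$ for all $k\in C$, so some maximizer has $y_j<1$. By Step 1, $X_j$ does not tend to $+\infty$. Symmetrically, it does not tend to $-\infty$. Now apply (A.1).

*Step 5: active classes are unlinked.* Suppose that distinct active classes $C,C'$ are linked. Let $O$ be the set of $\xi$ for which no maximizer on $F'$ has a mixed member of $C$. It is the disjoint union of the open convex cones

$$\{\xi:\ v_j>v_k\text{ for all }j\in J,\ k\in C\setminus J\},$$

taken over the sets $J\subset C$ with $|J|=(|C|+h_C)/2$. None of these cones contains 0. Define $O'$ likewise for $C'$.

By Step 1, every simple $\xi$ lies in $O\cup O'$. So 0 is not simple, and $|P|\ge3$. The vectors that are not simple lie in finitely many subspaces of codimension at least 3. A generic three-dimensional subspace meets these only at 0, so its unit sphere is covered by $O$ and $O'$.

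On that sphere, each of $O$, $O'$ and $O\cap O'$ is a disjoint union of contractible open sets. The Mayer–Vietoris sequence then makes the second homology group of the sphere vanish, which is false. □

**Proof of Proposition 2.3:** Let $z$ be a limit point of $\bar z(0,t)$. Let $p_l$ and $q_l$ be its sums over the interior and the boundary agents of group $l$, and put $a=k+1-\eta\ge1$.

The interior agents have $g_i(z)=-(p_l+q_l)$. In an equilibrium, $p_l$ is therefore $-q_l$ truncated to $[-a,a]$, and $|p_l+q_l|=\max\{|q_l|-a,0\}$. If $q_1=q_2=0$, then $g(z)=0$, contrary to Proposition 2.2(c). So we may assume that $|q_2|\ge|q_1|$ and $q_2\neq0$.

The boundary agents of group 1 have $g_i(z)=-(p_1+q_1+q_2)$, which is nonzero and has the sign of $-q_2$. Hence $|q_1|=\eta$ and $q_2=-q_1$. The same argument now applies to group 2. By Proposition 2.2(c) all boundary agents are loyal, the two groups to opposite actions.

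If $\eta>a$, the interior agents also have $g_i(z)\ne0$, with the sign of $-q_l$. They are therefore loyal as claimed.

Let $\eta\le a$, and suppose an interior agent is loyal. The leads of the interior agents of her group differ by constants, so by (A.1) all of them are loyal to the same action. Then $a=|p_l|=\eta$, and her lead is eventually a random walk with mean zero. Such a walk does not diverge, contrary to (A.1). □

**Proof of Proposition 2.4:** Let $z$ be a limit point of $\bar z(0,t)$, with sums $\alpha$ over $G_1$ and $\beta$ over $G_2$. On $G_2$, $z_i$ equals $-\alpha$ truncated to $[-1,1]$. For the three members of $G_1$ linked to neither $j$ nor $k$, it equals $-\beta$ truncated to $[-1,1]$.

If $|\alpha|<1$ and $|\beta|<1$, these six agents are all mixed. They do not form a union of unlinked cliques, so this contradicts Proposition 2.2. If $|\beta|\ge1$, then $|\alpha|\ge3-2=1$. So $|\alpha|\ge1$ in every case, and we label the actions so that $\alpha\ge1$.

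Then $\beta=-3$. It follows that $g_i(z)>0$ on $G_1$, and then that $g_i(z)<0$ on $G_2$. Both groups are loyal. The equilibrium condition for $j$ and $k$ gives $z_j+z_k=-1$, so the average number of users of $x_1$ tends to $11/2$.

Let $j',k'$ be the neighbors of $j,k$ in $G_1$. Up to a bounded term, $X_j-X_k$ equals the symmetric random walk

$$\Delta(t)=\delta^{-1}\sum_{s<t}(\varepsilon_{k'}(s)-\varepsilon_{j'}(s)).$$

Fix $m$. Outside a set of dates of density zero, $|X_j(t)-X_k(t)|>2Dm$. In the following $m$ periods one of the two agents does not switch, and their leads keep their order. By (A.14), when $m$ is large their block averages sum to nearly $-1$ at most dates. In such a block the agent with the lower lead never uses $x_1$, and the other uses it in about half of the periods.

Letting $m\to\infty$ shows that, almost surely, $2f_t$ differs by $o(1)$ from the fraction of dates $s<t$ with $\Delta(s)>0$. For a nondegenerate walk with mean zero and bounded steps, this fraction converges in distribution to the arcsine law (Erdős and Kac, 1947). By the Hewitt–Savage law its lower and upper limits are constants. Since the arcsine law has full support, these constants are 0 and 1. □
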